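# Compute–Forward at Full Rate over Noiseless Linear Channels: Optimality of Linear Codes and a Sharp Threshold for Decidability

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the compute–forward problem, a receiver recovers $L$ linear combinations of the codewords of $K$ users. We study the capacity region when the multiple-access channel is noiseless and linear over a prime field $\mathbb F_p$, and the combinations are taken in characteristic $p$. We work at *full rate*: some $L$ users with independent coefficient vectors have rates that add up to the logarithm of the output alphabet size. First, $\mathbb F_p$-linear block codes approach every full-rate point of the capacity region. This can fail at other points. Second, if the coefficients lie in $\mathbb F_p$ and $K-L\le4$, each full-rate face is a rational polytope that can be computed from the channel. Third, this threshold is sharp. For seven users and one fixed $2\times7$ coefficient matrix, it is undecidable whether a given full-rate tuple lies in the capacity region, the alphabet and field sizes being part of the input. For one fixed channel, the region meets a rational line segment in an interval with a noncomputable endpoint. No single-letter or finite-letter formula with rational constants describes this region.

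## I. Introduction

Since the work of Körner and Marton [2], it has been known that a receiver interested in a sum can benefit from codes with algebraic structure. Nazer and Gastpar carried this idea to multiple-access channels (MACs) and developed it into the compute–forward strategy [3], [4]. Lim, Feng, Pastore, Nazer, and Gastpar [1] considered the general problem of recovering $L\le K$ linear combinations over a $K$-user discrete memoryless MAC. They obtained a single-letter inner bound by simultaneous decoding of nested linear codes. Sen, Lim, and Kim [5] proved a matching converse for this code ensemble in a two-user case, and asked for the capacity region and for the codes that achieve it.

Two hopes underlie this line of work. One is that algebraic codes are optimal when the channel has the right algebraic structure. The other is that their performance admits a finite description, as it does for ordinary multiple access. In this paper, we examine both in the most favorable setting, where the channel is linear and has no noise. We consider rate tuples that use the channel output completely.

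For these tuples, we prove that linear codes are optimal, with any number of users and any coefficient matrix. The existence of a finite description depends on $K-L$, the number of dimensions that the receiver may leave undecoded. For coefficients in the prime field and $K-L\le4$, the full-rate tuples in the capacity region form computable rational polytopes. For $K-L=5$, membership is undecidable, and a single channel already has no finite-letter capacity formula. Thus no refinement of the bound in [1] that keeps a finite-letter form can be tight for all channels, even among noiseless linear ones.

Most earlier results on computing several linear combinations concern a prescribed class of codes. Linear network codes for this task are studied in [6], [7]. Heidari, Shirani, and Pradhan [8] showed that approximate closure under addition is necessary on a particular MAC with feedback. Lau and Nair [9] showed that subgroups optimize certain entropy inequalities. Our converse applies to arbitrary codes and rests on the polynomial Freiman–Ruzsa theorem of Gowers, Green, Manners, and Tao [15], [16]. The threshold between four and five comes from the four subspace problem [22], [23], which Sun [10] has used in a source coding version of linear computation.

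Undecidability is known for network coding [11], almost multilinear matroids [12], and the closed entropy cone [13]. Uncomputability is known for relay and interference networks; see [14] and the references there. The result here needs one hop, one receiver, seven independent messages, and a channel that only adds its inputs. Like Kühne and Yashfe [12], we pass through matrix equations that hold approximately in normalized rank. Spending a shrinking fraction of the dimensions on the later stages of a computation is an idea that also appears in [14].

Section II states the problem and Section III the results. Sections IV–VI prove the three theorems, and Section VII discusses what remains open.

Logarithms, entropies, and rates are to base $p$. Subspaces, dimensions, and linear maps are over $\mathbb F_p$ unless stated otherwise. We write $U_\Gamma$ for a uniform element of a subspace $\Gamma$, independent of everything else. Along a sequence of blocklengths $n\to\infty$, we write $a\lesssim b$ if $a\le b+o(n)$, and $a\approx b$ if also $b\lesssim a$. For subspaces, $\Gamma\sqsubseteq\Gamma'$ means that $\Gamma\cap\Gamma'$ has codimension $o(n)$ in $\Gamma$. A map defined on a space $V$ acts letter by letter on $V^n$.

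## II. Problem Statement

Fix a prime $p$. A *linear MAC* consists of an $\mathbb F_p$-vector space $\mathcal Y$ of dimension $d$ and subspaces $\mathcal X_1,\dots,\mathcal X_K\subseteq\mathcal Y$. User $k$ sends $X_k\in\mathcal X_k$, and the receiver observes
$$Y=X_1+\dots+X_K .$$
Any channel $Y=\sum_k\mathsf H_kX_k$ over a finite field of characteristic $p$ has this form, with $\mathcal X_k$ the image of $\mathsf H_k$.

Let $q=p^e$. Let $\mathsf A=(a_{\ell k})\in\mathbb F_q^{L\times K}$ have rank $L$ and nonzero columns $\mathbf a_1,\dots,\mathbf a_K$. Following [1], a code of length $n$ and rates $(R_1,\dots,R_K)$ consists of

- independent uniform messages $M_k$, each taking $\lceil p^{nR_k}\rceil$ values,
- encoders $m_k\mapsto(u_k(m_k),x_k(m_k))\in\mathbb F_q^n\times\mathcal X_k^n$, with $u_k$ injective, and
- a decoder that estimates $\sum_k\mathbf a_ku_k(M_k)\in\mathbb F_q^{L\times n}$ from $Y^n$.

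The *capacity region* $\mathscr C$ is the closure of the set of rate tuples attainable with vanishing error probability. A code is *linear* if each user's set of pairs $(u_k,x_k)$ is an $\mathbb F_p$-subspace and the decoder never errs. By concatenation, the rates of a linear code lie in $\mathscr C$.

Call a set $\mathcal T$ of $L$ users a *basis* if their columns are independent over $\mathbb F_q$. Given the other messages, the receiver can solve for those in $\mathcal T$. Hence $\sum_{k\in\mathcal T}R_k\le d$ on $\mathscr C$. The corresponding *full-rate face*, which may be empty, is
$$\mathscr F_{\mathcal T}=\Big\{R\in\mathscr C:\ \sum_{k\in\mathcal T}R_k=d\Big\}.$$
If $K=L$, $e\ge d$, and the inputs span $\mathcal Y$, this is the dominant face of the multiple-access capacity region.

## III. Main Results

**Theorem 1 (Linear codes are optimal at full rate).** *For every linear MAC, coefficient matrix $\mathsf A$, and basis $\mathcal T$, each point of $\mathscr F_{\mathcal T}$ is a limit of rate tuples of linear codes.*

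The full-rate assumption cannot be dropped. The following example separates signals into digits, as in interference alignment over the integers [28].

**Example 1.** Let $p=53$, and identify $\mathcal Y=\mathbb F_p^2$ with the additive group of $\mathbb F_q$, $q=p^2$. Let $\mathcal X_1,\dots,\mathcal X_4$ be spanned by $(-7,1)$, $(1,0)$, $(0,1)$, and $(1,1)$. The receiver wants $u_1$ and $u_2+u_3+u_4$.

Take $u_k=x_k$. User 1 uses its whole alphabet, and each user $k\ge2$ sends $t_k\in\{0,1,2,3\}$ times its spanning vector. The output $(y_1,y_2)$ satisfies
$$y_1+7y_2=(t_2+t_4)+7(t_3+t_4)\in\{0,\dots,48\}.$$
This determines $x_2+x_3+x_4$, and hence $x_1$. So $R_1=1$ and $R_2+R_3+R_4=\log_{53}64>1$.

Now take linear codes with $R_1\to1$, and let $\mathcal S$ be the sum of the channel codebooks of users 2, 3, and 4. It meets the codebook of user 1 only in zero. Thus $\dim(\mathcal S\cap\mathcal X_1^n)\approx0$ and $\dim\mathcal S\lesssim n$. A linear dependence among the three codebooks has the form $(v,0)+(0,v)-(v,v)=0$, and it places $(-7v,v)$ in $\mathcal S\cap\mathcal X_1^n$. Hence $R_2+R_3+R_4\le1+o(1)$.

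**Theorem 2 (At most four undecoded dimensions).** *Suppose that the entries of $\mathsf A$ lie in $\mathbb F_p$ and $K-L\le4$. Then, for every linear MAC and basis $\mathcal T$, the face $\mathscr F_{\mathcal T}$ is a rational polytope. An algorithm computes it from the channel, $q$, $\mathsf A$, and $\mathcal T$.*

For equal rates, the proof gives an explicit criterion with no restriction on $K-L$. Let $\mathcal H$ be the space of linear maps $f:\mathbb F_p^L\to\mathcal Y$ with $f(\mathbf a_k)\in\mathcal X_k$ for all $k$.

**Corollary 1 (Equal rates).** *Suppose that the entries of $\mathsf A$ lie in $\mathbb F_p$ and $d/L\le e$. The tuple $(d/L,\dots,d/L)$ lies in the capacity region of a linear MAC if and only if every subspace $V\subseteq\mathcal Y$ satisfies*
$$d\cdot\dim\bigcap_{f\in\mathcal H}f^{-1}(V)\le L\cdot\dim V .$$

**Theorem 3 (Five undecoded dimensions).** *Fix any prime $p$. Consider seven-user linear MACs with $q=|\mathcal Y|$ and*
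$$\mathsf A=\begin{bmatrix}1&0&0&0&0&0&0\\0&1&1&1&1&1&1\end{bmatrix}.\tag{1}$$

*(a) No algorithm decides, given the channel and an integer tuple $R$ with $R_1+R_2=d$, whether $R\in\mathscr C$.*

*(b) There are a channel, an integer tuple $R^\circ$ with $R^\circ_1+R^\circ_2=d$, and a noncomputable number $x^*\in(0,1)$ such that, for $x\in[0,1]$,*
$$R^\circ+(0,0,0,0,0,-x,x)\in\mathscr C\quad\Longleftrightarrow\quad x\ge x^* .$$

**Remark 1.** Adding users with alphabet $\{0\}$ gives the same conclusions, for a suitable $\mathsf A$, whenever $L\ge2$ and $K-L\ge5$. The condition $L\ge2$ is needed. For $L=1$, decoding with a random linear map $\mathcal Y^n\to\mathbb F_q^n$ achieves the whole box $R_k\le\min\{\dim\mathcal X_k,e\}$.

Say that a region has a *finite-letter formula* if it is first-order definable in $(\mathbb R,+,\times,<,\exp)$ with rational constants. This allows finitely many inequalities between entropies of variables on fixed finite alphabets. It also allows unions and intersections over distributions and mappings, convex hulls, and closures. In particular, it covers [1, Theorem 1] applied to any fixed number of uses of a linear MAC.

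**Corollary 2 (No finite-letter formula).** *The capacity region of the channel in Theorem 3(b) has no finite-letter formula.*

Both corollaries are proved in Appendix A.

## IV. Proof of Theorem 1

After relabeling users and applying row operations to $\mathsf A$, we may assume that $\mathcal T=\{1,\dots,L\}$ and that the first $L$ columns form the identity matrix. Put
$$\mathbb G=\mathbb F_q^{L\times n}\times\mathcal Y^n,\qquad E_k=\{(\mathbf a_ku,x):u\in\mathbb F_q^n,\ x\in\mathcal X_k^n\}.$$
Let $w$ and $y$ be the two projections of $\mathbb G$, and let $w_1,\dots,w_L$ be the rows of $w$.

Call a subspace $\Lambda\subseteq\mathbb G$ *aligned* if both $w$ and $y$ are injective on it. The spaces $\Lambda\cap E_k$ then form a linear code. Indeed, a sum of their elements lies in $\Lambda$, where $y$ determines $w$. It therefore suffices to prove the following.

**Proposition 1.** *If $R\in\mathscr F_{\mathcal T}$, then along a sequence $n\to\infty$ there are aligned subspaces $\Lambda$ with $\dim(\Lambda\cap E_k)\gtrsim nR_k$ for all $k$.*

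We use the Kaimanovich–Vershik inequality [17]: for independent $X,B,B'$,
$$H(X+B+B')-H(X+B)\le H(X+B')-H(X).\tag{2}$$
Call a subspace $\Gamma\subseteq\mathbb G$ a *period* of $X$ if $H(X+U_\Gamma)\approx H(X)$. Note that $H(X+U_\Gamma)=H(X\bmod\Gamma)+\dim\Gamma$. Periods have three elementary properties.

- **(P1)** Subspaces of periods of $X$, and sums of boundedly many periods of $X$, are periods of $X$. A period of $X$ is also a period of $X+X'$ for independent $X'$. These statements follow from (2) and the fact that adding an independent variable cannot decrease entropy.
- **(P2)** If $X$ takes values in a subspace $E$, every period satisfies $\Gamma\sqsubseteq E$. This holds because $H(X+U_\Gamma)\ge H(U_\Gamma\bmod E)+H(X)$.
- **(P3)** If $\phi$ is linear and $H(X\mid\phi X)\approx0$, every period satisfies $\dim(\Gamma\cap\ker\phi)\approx0$. Indeed, $\Gamma_0=\Gamma\cap\ker\phi$ is a period, and $H(X+U_{\Gamma_0})\ge H(\phi X)+\dim\Gamma_0$.

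The next lemma, proved in Appendix B, produces periods.

**Lemma 1.** *Let $X$ and $B$ be independent elements of $\mathbb G$ with $H(X+B)\approx H(X)$. Then $X$ has a period $\Gamma$ with $H(B\bmod\Gamma)\approx0$.*

Take codes with rates tending to $R$ and error probability tending to zero. Define
$$Z_k=(\mathbf a_ku_k(M_k),\,x_k(M_k))\in E_k,\qquad Z=\sum_{k\in\mathcal T}Z_k,\qquad B=\sum_{j\notin\mathcal T}Z_j .$$
Then $H(Z_k)\approx nR_k$. Since $w(Z)$ determines the messages in $\mathcal T$,
$$H(Z\mid wZ)=0,\qquad H(Z)=\sum_{k\in\mathcal T}H(Z_k)\approx nd.\tag{3}$$
Fano's inequality gives $H(Z+B\mid y(Z+B))\approx0$. Conditioning further on $B$ gives the first relation below, and $H(y(Z+B))\le nd$ gives the second:
$$H(Z\mid yZ)\approx0,\qquad H(Z+B)\lesssim nd\approx H(Z).\tag{4}$$

**The users outside the basis.** By (4) and Lemma 1, $Z$ has a period $\Gamma$ with $H(B\bmod\Gamma)\approx0$. The summands of $B$ are independent, so
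$$H(Z_j\bmod\Gamma)\approx0,\qquad j\notin\mathcal T.\tag{5}$$

**Splitting the period among the basis users.** Fix $k\in\mathcal T$. Let $\hat Z=Z-Z_k$, let $\hat w=(w_i)_{i\ne k}$, and put
$$Q=\hat w(Z+U_\Gamma)=\hat w(\hat Z+U_\Gamma).$$
By (3) and the chain rule,
$$H(\hat Z)+H(Z_k)\approx H(Z+U_\Gamma)=H(Q)+H(Z_k+\hat Z+U_\Gamma\mid Q).$$
The first term on the right is at least $H(\hat w\hat Z)=H(\hat Z)$. The second is at least $H(Z_k)$, since $Z_k$ is independent of $(\hat Z,U_\Gamma)$. Both bounds are therefore tight up to $o(n)$. In particular,
$$I(U_\Gamma;Q)=H(Q)-H(\hat Z)\approx0,$$
and so $H(w_kU_\Gamma\mid Q)\approx\dim w_k\Gamma$.

Let $B_k$ be independent of $Z_k$, with the law of $\hat Z+U_\Gamma$ given a value of $Q$. Since $w_k\hat Z=0$, the variable $w_kB_k$ takes values in $w_k\Gamma$. The two quantities
$$H(Z_k+B_k)-H(Z_k)\qquad\text{and}\qquad\dim w_k\Gamma-H(w_kB_k)$$
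are nonnegative and have averages $o(n)$ over $Q$. Choose a value of $Q$ for which both are $o(n)$.

Lemma 1 gives a period $\Gamma_k$ of $Z_k$ with $H(B_k\bmod\Gamma_k)\approx0$. By (P1) and (P2), we may take $\Gamma_k\subseteq E_k$. Since $H(w_kB_k\bmod w_k\Gamma_k)\approx0$,
$$\dim w_k\Gamma\approx H(w_kB_k)\lesssim\dim(w_k\Gamma\cap w_k\Gamma_k).$$
That is, $w_k\Gamma\sqsubseteq w_k\Gamma_k$.

Put $\Gamma'=\sum_{k\in\mathcal T}\Gamma_k$. By (P1), $\Gamma+\Gamma'$ is a period of $Z$. By (3), (4), and (P3),
$$\text{the kernels of }w\text{ and }y\text{ on }\Gamma+\Gamma'\text{ have dimension }o(n).\tag{6}$$
Moreover,
$$w\Gamma\subseteq\bigoplus_kw_k\Gamma\sqsubseteq\bigoplus_kw_k\Gamma_k=w\Gamma'.$$
Together with (6), this yields $\Gamma\sqsubseteq\Gamma'$. Hence (5) holds with $\Gamma'$ in place of $\Gamma$. Since $Z_j\in E_j$, it follows that
$$\dim(\Gamma'\cap E_j)\gtrsim H(Z_j)\approx nR_j,\qquad j\notin\mathcal T.\tag{7}$$

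**Completing the basis users.** For $k\in\mathcal T$, let $r_k=\lfloor H(Z_k\bmod\Gamma_k)\rfloor$. Because $\Gamma_k$ is a period, $\dim\Gamma_k+r_k\approx nR_k\le ne$. For $\mathcal J\subseteq\mathcal T$, reduce $yZ$ modulo $y\Gamma'+\sum_{k\in\mathcal J}\mathcal X_k^n$ to obtain
$$\sum_{k\in\mathcal T}(\dim\Gamma_k+r_k)\approx H(yZ)\lesssim\dim\Big(y\Gamma'+\sum_{k\in\mathcal J}\mathcal X_k^n\Big)+\sum_{k\in\mathcal T\setminus\mathcal J}r_k .$$
Lower each $r_k$ by a suitable $o(n)$, stopping at zero. Then $\dim\Gamma_k+r_k\le ne$ whenever $r_k>0$, and
$$\sum_{k\in\mathcal J}r_k\le\dim\Big(y\Gamma'+\sum_{k\in\mathcal J}\mathcal X_k^n\Big)-\dim y\Gamma'\qquad\text{for all }\mathcal J\subseteq\mathcal T.$$
These are the conditions of Rado's theorem on independent transversals [19]. Hence we can choose $r_k$ vectors $x$ from each $\mathcal X_k^n$, all jointly independent modulo $y\Gamma'$.

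Pair the vectors of user $k$ with $r_k$ vectors $u\in\mathbb F_q^n$ that are independent modulo $w_k\Gamma_k$. Adjoin the resulting elements $(\mathbf a_ku,x)$ to $\Gamma'$, and call the new space $\Gamma''$. This enlarges neither the kernel of $w$ nor that of $y$. With (7), it gives $\dim(\Gamma''\cap E_k)\gtrsim nR_k$ for all $K$ users.

Finally, let $\Lambda$ be a complement in $\Gamma''$ of the sum of these two kernels. It is aligned, and it has codimension $o(n)$ by (6). This proves Proposition 1 and Theorem 1. ∎

## V. Proof of Theorem 2

Keep the normalization of Section IV. In a nested linear code, the message spaces form a chain. We now allow them to be in arbitrary relative position and determine which positions the channel can carry.

**Systems of subspaces.** An *$m$-system* $N$ is a finite-dimensional space $N_0$ with $m$ indexed subspaces $N_j$. A *morphism* $N\to M$ is a linear map $N_0\to M_0$ that sends each $N_j$ into $M_j$. We write $\hom(N,M)$ for the dimension of the space $\operatorname{Hom}(N,M)$ of morphisms.

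The channel is a $K$-system $\mathbf X=(\mathcal Y;\mathcal X_1,\dots,\mathcal X_K)$. For a $K$-system $P$ and a subspace $V\subseteq\mathcal Y$, define
$$t_P(V)=\dim\{v\in P_0:\ f(v)\in V\text{ for all }f\in\operatorname{Hom}(P,\mathbf X)\}.$$
This quantity is additive under direct sums in $P$.

**Lemma 2 (Embedding).**

*(a) If there is an injective morphism $P\to\mathbf X^n$, then $t_P(V)\le n\dim V$ for all $V$.*

*(b) If $t_P(V)\le n\dim V+\Delta$ for all $V$, then for some $\ell\ge1$ there is a morphism $P^\ell\to\mathbf X^{n\ell}$ whose kernel has dimension at most $\ell\Delta$.*

**Lemma 3 (Four subspaces).** *Let $m\le4$, and let $M^{(1)},\dots,M^{(s)}$ be $m$-systems. As $N$ ranges over all $m$-systems, the vectors*
$$\big(\dim N_0,\ (\dim N_j)_j,\ (\hom(N,M^{(i)}))_i\big)$$
*generate a closed convex cone that is rational, polyhedral, and computable from the $M^{(i)}$.*

Here and below, the cone generated by a set is taken with its closure. Both lemmas are proved in Appendix B.

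Let $N$ be a $(K-L)$-system with subspaces indexed by $j\notin\mathcal T$. For $k\in\mathcal T$, put
$$N_k=\sum_{j\notin\mathcal T:\ a_{kj}\ne0}N_j .$$
Let $\widetilde N$ be the $K$-system with ambient space $\bigoplus_{k\in\mathcal T}N_k\subseteq N_0^L$ and subspaces $\mathbf a_iN_i$, $1\le i\le K$. Let $\mathscr K$ be the closed cone generated by the vectors
$$\xi(N)=\big((\dim N_i)_{i=0}^K,\ (t_{\widetilde N}(V))_{V\subseteq\mathcal Y}\big).$$

Let $\mathscr Q$ consist of the nonnegative tuples $R$ for which some $\xi\in\mathscr K$ and $z\in\mathbb R_{\ge0}^{\mathcal T}$ satisfy
$$\begin{aligned}
&\xi_0\le e,\qquad R_j\le\xi_j\quad(j\notin\mathcal T),\qquad R_k\le\xi_k+z_k\le e\quad(k\in\mathcal T),\\
&\xi_V+\sum_{k\in\mathcal T:\ \mathcal X_k\subseteq V}z_k\le\dim V\qquad(V\subseteq\mathcal Y).
\end{aligned}\tag{8}$$
We claim that, for any value of $K-L$,
$$\mathscr F_{\mathcal T}=\mathscr Q\cap\Big\{\sum_{k\in\mathcal T}R_k=d\Big\}.\tag{9}$$
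Let $O_k$ be the one-dimensional $K$-system whose only nonzero subspace is the $k$th. Then $t_{O_k}(V)$ equals $1$ if $\mathcal X_k\subseteq V$ and $0$ otherwise.

**Converse.** Let $R\in\mathscr F_{\mathcal T}$, and take $\Lambda$ from Proposition 1. Since $\dim\Lambda\le nd$, the direct sum $\bigoplus_{k\in\mathcal T}(\Lambda\cap E_k)$ has codimension $o(n)$ in $\Lambda$. Replace $\Lambda$ by this sum.

Write $w(\Lambda\cap E_i)=\mathbf a_i\mathcal U_i$, where $\mathcal U_i\subseteq\mathbb F_q^n$. Then $\dim\mathcal U_i\gtrsim nR_i$ and $w\Lambda=\bigoplus_{k\in\mathcal T}\mathcal U_k$. Because the coefficients lie in $\mathbb F_p$,
$$\mathcal U_j\subseteq\mathcal U_k\qquad\text{whenever }k\in\mathcal T,\ j\notin\mathcal T,\ a_{kj}\ne0.\tag{10}$$
Put $N=(\mathbb F_q^n;(\mathcal U_j)_{j\notin\mathcal T})$ and $z'_k=\dim\mathcal U_k-\dim N_k$. The system $(w\Lambda;(\mathbf a_i\mathcal U_i)_i)$ is isomorphic to
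$$P=\widetilde N\oplus\bigoplus_{k\in\mathcal T}O_k^{z'_k},\tag{11}$$
and $y\circ w^{-1}$ embeds it in $\mathbf X^n$. By Lemma 2(a), $(\xi(N),z')/n$ satisfies (8) with rates $R-o(1)$. These vectors are bounded. Passing to a limit gives $R\in\mathscr Q$.

**Achievability.** Let $(R,\xi,z)$ satisfy (8), and let $0<\epsilon<1$. The vectors $\xi(N)$ are closed under addition. We can therefore approximate $(1-\epsilon)(\xi,z)$ as closely as we wish by some $(\xi(N),z')/n$, with $z'$ nonnegative and integral. For a close enough approximation,
$$\dim N_0\le ne,\qquad\dim N_k+z'_k\le ne,$$
and the system (11) satisfies the hypothesis of Lemma 2(b) with $\Delta=\epsilon n$. Let $f:P^\ell\to\mathbf X^{n\ell}$ be the resulting morphism.

Embed $N_0^\ell$ in $\mathbb F_q^{n\ell}$, and enlarge each $N_k^\ell$, $k\in\mathcal T$, by $\ell z'_k$ dimensions. This realizes $P^\ell$ inside $\mathbb F_q^{L\times n\ell}$. The graph of $f$ over a complement of $\ker f$ is aligned, and its rates are at least $R-O(\epsilon)$. Thus $\mathscr Q\subseteq\mathscr C$, which proves (9).

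**Polyhedrality.** It remains to express $\xi(N)$ through the quantities in Lemma 3. For $k\in\mathcal T$, let $I_k$ be the one-dimensional $(K-L)$-system whose $j$th subspace is zero exactly when $a_{kj}\ne0$. Then
$$\dim N_k=\dim N_0-\hom(N,I_k).$$

Next, define a $(K-L)$-system $M$ by
$$M_0=\bigoplus_{k\in\mathcal T}\mathcal X_k,\qquad M_j=\Big\{(x_k)_k:\ \sum_ka_{kj}x_k\in\mathcal X_j\Big\}.$$
A morphism $\widetilde N\to\mathbf X$ is a family of maps $\phi_k:N_k\to\mathcal X_k$ such that $\sum_ka_{kj}\phi_k$ sends $N_j$ into $\mathcal X_j$. Each $\phi_k$ extends to $N_0$, so these families are exactly the restrictions of morphisms $N\to M$.

Let $V$ be the common kernel of functionals $\lambda_1,\dots,\lambda_c$ on $\mathcal Y$. The space counted by $t_{\widetilde N}(V)$ is the annihilator of the image of
$$\operatorname{Hom}(N,M^c)\to\bigoplus_{k\in\mathcal T}N_k^*,\qquad(\phi^{(i)})_{i\le c}\mapsto\Big(\sum_i\lambda_i\circ\phi_k^{(i)}\big|_{N_k}\Big)_k .$$
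The kernel of this map is $\operatorname{Hom}(N,M_V)$. Here $M_V$ is obtained from $M^c$ by imposing on its $j$th subspace the equations $\sum_i\lambda_i(x_k^{(i)})=0$, for all $k$ with $a_{kj}\ne0$. Therefore
$$t_{\widetilde N}(V)=\sum_{k\in\mathcal T}\dim N_k-c\hom(N,M)+\hom(N,M_V).$$

There are finitely many $V$. If $K-L\le4$, Lemma 3 now shows that $\mathscr K$ is a computable rational polyhedral cone. Eliminating $\xi$ and $z$ from (8) and applying (9) proves Theorem 2. ∎

## VI. Proof of Theorem 3

Let $\mathcal P$ be a finite set of polynomials over $\mathbb F_p$ in noncommuting variables $z_1,\dots,z_t$, containing $z_1^2-z_1$. An *approximate solution* is a sequence of tuples of $n\times n$ matrices $\mathsf Z=(\mathsf Z_1,\dots,\mathsf Z_t)$ over $\mathbb F_p$, with $n\to\infty$, such that $\operatorname{rank}P(\mathsf Z)=o(n)$ for every $P\in\mathcal P$. Let $\mathcal I(\mathcal P)\subseteq[0,1]$ be the set of limits of $\operatorname{rank}(\mathsf Z_1)/n$ along approximate solutions.

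**Lemma 4 (From equations to channels).** *From $\mathcal P$ one can compute a seven-user linear MAC and an integer tuple $R^\circ$ with $R^\circ_1+R^\circ_2=d$ such that, for the matrix (1), $q=|\mathcal Y|$, and $x\in[0,1]$,*
$$R^\circ+(0,0,0,0,0,-x,x)\in\mathscr C\quad\Longleftrightarrow\quad x\in\mathcal I(\mathcal P).$$

A *counter machine* [25] has finitely many states and registers. Each state either increments a register, or tests a register and decrements it if it is positive. The next state depends on the current state and the outcome of the test. Our machines start with empty registers and run forever. Some states are marked. At each visit to a marked state the machine *pays* $2^{-r}$, where $r$ is the content of the first register.

**Lemma 5 (From machines to equations).** *From a counter machine with total payment $\Omega\le1$, one can compute a set $\mathcal P$ with $\mathcal I(\mathcal P)=[\Omega/2,1]$.*

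The theorem follows from these lemmas. For (a), simulate a given Turing machine without using the first register. If it halts, pay once and then loop in an unmarked state. Then $R^\circ\in\mathscr C$ if and only if the Turing machine never halts.

For (b), enumerate without repetition a computably enumerable, undecidable set of positive integers, and pay $2^{-j}$ for each member $j$. The total $\Omega$ is noncomputable, and we take $x^*=\Omega/2$.

Lemma 5 is proved in Appendix C. We prove Lemma 4 here. It adapts two classical devices: five subspaces encode a pair of operators, and invariant subspaces encode quadratic equations (cf. [22], [24]).

**Reduction to one subspace.** Put $R_1=\dim\mathcal X_1$, $\mathcal X_2=\mathcal Y$, and $R_2=d-R_1$. We claim that $R\in\mathscr C$ if and only if there are subspaces $\mathcal S\subseteq\mathcal Y^n$, with $n\to\infty$, such that
$$\mathcal S\cap\mathcal X_1^n=0,\qquad\dim(\mathcal S\cap\mathcal X_k^n)\gtrsim nR_k\quad(3\le k\le7).\tag{12}$$

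Given (12), enlarge $\mathcal S$ to a complement of $\mathcal X_1^n$. Identify $\mathcal Y$ with the additive group of $\mathbb F_q$ and take $u_k=x_k$. Use the codebook $\mathcal X_1^n$ for user 1 and $\mathcal S\cap\mathcal X_k^n$ for each $k\ge2$. The two components of the output in $\mathcal X_1^n\oplus\mathcal S$ are the desired combinations.

Conversely, take $\Lambda$ from Proposition 1. The space $y(\sum_{k\ge2}\Lambda\cap E_k)$ meets $y(\Lambda\cap E_1)$ only in zero. The latter has codimension $o(n)$ in $\mathcal X_1^n$. Removing $o(n)$ dimensions from the former gives (12).

**The channel.** By adding variables for products, we may assume that all polynomials have degree at most two. This does not change $\mathcal I(\mathcal P)$. With $z_0=1$, write each polynomial as $\sum_{a,b=0}^tc_{ab}z_az_b$.

Let $V_1$ be the space of arrays $(v_{ab})_{a,b=0}^t$ that satisfy $v_{a0}=v_{0a}$ for all $a$, and $\sum c_{ab}v_{ab}=0$ for each polynomial. Let $V_2$ be the space of all vectors $(v'_a)_{a=0}^t$. Put
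$$V_*=V_1\oplus V_2,\qquad\pi_*(v,v')=(v_{00},v'_0).$$
With $g=t+3$, list the following operators on $V_*$ as $\phi_1,\dots,\phi_g$:

- the maps $(v,v')\mapsto(0,(v_{ab})_a)$ for $b=0,\dots,t$,
- the projection onto $V_1$, and
- the identity, which is $\phi_g$.

On $V_*^g$, define
$$\alpha(v_1,\dots,v_g)=(0,v_1,\dots,v_{g-1}),\qquad\beta(v_1,\dots,v_g)=\Big(\sum_i\phi_iv_i,0,\dots,0\Big).$$
Let $\iota_i:V_*\to V_*^g$ be the inclusion of block $i$. Inside $V_2$, let $D_0=\{v':v'_1=0\}$ and $D_1=\{v':v'_1=v'_0\}$. Put $s=2g$ and form the external direct sum $V=V_*^g\oplus D_0\oplus D_1$. Define $\pi:V\to\mathbb F_p^{s+1}$ by
$$\pi(v,\eta,\theta)=(\pi_*v_1,\dots,\pi_*v_g,\ \eta_0+\theta_0).$$

The channel has $\mathcal Y=\mathcal X_2=V\oplus V$ and
$$\begin{aligned}
\mathcal X_1&=\ker\pi\oplus\ker\pi,\qquad\mathcal X_3=V\oplus0,\qquad\mathcal X_4=0\oplus V,\\
\mathcal X_5&=\{(\nu,\nu):\nu\in V\},\\
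\mathcal X_6&=\{((v,\eta,0),(\alpha v+\iota_1\eta,0,0)):\ v\in V_*^g,\ \eta\in D_0\},\\
\mathcal X_7&=\{((v,0,\theta),(\beta v+\iota_2\theta,0,0)):\ v\in V_*^g,\ \theta\in D_1\}.
\end{aligned}$$
The remaining rates are
$$R_3=R_4=R_5=s+1,\qquad R_6=s+1-x,\qquad R_7=s+x .$$
The tuple at $x=0$ is $R^\circ$.

**Achievability.** Let $x\in\mathcal I(\mathcal P)$, take a corresponding approximate solution, and put $\mathsf Z_0=\mathsf I$. Define
$$\begin{aligned}
N_1&=\{(\mathsf Z_a\mathsf Z_bu)_{a,b}:\ P(\mathsf Z)u=0\text{ for all }P\in\mathcal P\}\subseteq V_1^n,\\
N_2&=\{(\mathsf Z_au)_a:\ u\in\mathbb F_p^n\}\subseteq V_2^n .
\end{aligned}$$
The space $N_*=N_1\oplus N_2$ is invariant under every $\phi_i$. It has dimension $\approx2n$, and $\pi_*$ is injective on it.

The spaces $N_2\cap D_0^n$ and $N_2\cap D_1^n$ correspond to $\ker\mathsf Z_1$ and $\ker(\mathsf Z_1-\mathsf I)$. The direct sum of these kernels is $\ker(\mathsf Z_1^2-\mathsf Z_1)$. Their dimensions are therefore $\approx(1-x)n$ and $\approx xn$. Thus $\pi$ is injective on
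$$N=N_*^g\oplus(N_2\cap D_0^n)\oplus(N_2\cap D_1^n).$$
Since $\alpha$ and $\beta$ preserve $N_*^g$, the space $\mathcal S=N\oplus N$ satisfies (12).

**Converse.** Say that an operator $\phi$ *almost preserves* a subspace $N$ if $\phi N\sqsubseteq N$. Products of such operators almost preserve $N$. If $\phi$ is also a projection, then $N$ agrees with $(N\cap\operatorname{im}\phi)\oplus(N\cap\ker\phi)$ up to $o(n)$ dimensions.

Let $\mathcal S$ satisfy (12). Then $\dim\mathcal S\le2(s+1)n$. The conditions for users 3 and 4 show that
$$(\mathcal S\cap\mathcal X_3^n)\oplus(\mathcal S\cap\mathcal X_4^n)=N^{(3)}\oplus N^{(4)}$$
has codimension $o(n)$ in $\mathcal S$, where $N^{(3)},N^{(4)}\subseteq V^n$. The condition for user 5 then shows that $N=N^{(3)}\cap N^{(4)}$ has dimension $\approx(s+1)n$. So we may replace $\mathcal S$ by $N\oplus N$. The map $\pi$ is injective on $N$.

Let $N'=N\cap(V_*^g)^n$. Its dimension is at most $sn$. Put
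$$\begin{aligned}
J_0&=\{(v,\eta,0)\in N:\ \alpha v+\iota_1\eta\in N'\},\\
J_1&=\{(v,0,\theta)\in N:\ \beta v+\iota_2\theta\in N'\}.
\end{aligned}$$
Users 6 and 7 give $\dim J_0\gtrsim(s+1-x)n$ and $\dim J_1\gtrsim(s+x)n$. Both spaces lie in $N$, so $\dim(J_0\cap J_1)\gtrsim sn$. But $J_0\cap J_1\subseteq N'$. Hence $\dim N'\approx sn$, and both $\alpha$ and $\beta$ almost preserve $N'$.

The operator $\beta\alpha^{g-1}$ is the projection onto the first block. By injectivity of $\pi$, the space $N'$ meets its image in dimension at most $2n$ and its kernel in dimension at most $(s-2)n$. Therefore
$$N_*=\{v\in V_*^n:\iota_1v\in N'\}$$
has dimension $\approx2n$. Applying powers of $\alpha$ gives $N_*^g\sqsubseteq N'$, and comparing dimensions gives $N'\sqsubseteq N_*^g$. Since $\beta\alpha^{i-1}\iota_1=\iota_1\phi_i$, every $\phi_i$ almost preserves $N_*$.

One of the $\phi_i$ is the projection onto $V_1$. Hence $N_1=N_*\cap V_1^n$ and $N_2=N_*\cap V_2^n$ each have dimension $\approx n$. The map $v'\mapsto v'_0$ is injective on $N_2$. So there are matrices $\mathsf Z_0=\mathsf I,\mathsf Z_1,\dots,\mathsf Z_t$ such that $v'_a=\mathsf Z_av'_0$ on $N_2$.

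For $v$ in a subspace of codimension $o(n)$ in $N_1$, every column $(v_{ab})_a$ lies in $N_2$. For such $v$,
$$v_{ab}=\mathsf Z_av_{0b}=\mathsf Z_av_{b0}=\mathsf Z_a\mathsf Z_bv_{00}.$$
The equations defining $V_1$ now give $P(\mathsf Z)v_{00}=0$ for every $P\in\mathcal P$. As $v_{00}$ ranges over a space of dimension $\approx n$, we have an approximate solution.

It remains to find the rank of $\mathsf Z_1$. The components $\eta$ of elements of $J_0$ fill a space of dimension at least $\dim J_0-\dim N'\gtrsim(1-x)n$. Each such $\eta$ is the first block of $\alpha v+\iota_1\eta\in N'$. Since $N'\sqsubseteq N_*^g$,
$$\dim\ker\mathsf Z_1\ge\dim(N_2\cap D_0^n)\gtrsim(1-x)n .$$
Likewise, $\theta$ is the second block of $\beta v+\iota_2\theta$, which gives $\dim\ker(\mathsf Z_1-\mathsf I)\gtrsim xn$. Thus $\operatorname{rank}\mathsf Z_1\approx xn$, and $x\in\mathcal I(\mathcal P)$. ∎

## VII. Discussions

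At full rate over a noiseless linear channel, linear codes are optimal. For coefficients in the prime field, the remaining design question is the relative position of $K-L$ message spaces. Up to four subspaces can be classified, and the resulting rates form a polytope. Five subspaces can simulate a counter machine. By Corollary 1, the difficulty at full rate arises only with unequal rates.

Three questions remain open.

- Theorem 3 concerns exact membership and exact formulas. It does not show that the capacity region of a linear MAC cannot be approximated in Hausdorff distance.
- Theorems 1 and 2 concern the full-rate faces. Example 1 shows that the rest of the region can require nonlinear codes, already for $K-L=2$.
- Theorem 2 assumes coefficients in the prime field. We do not know the threshold for other coefficients.

## Appendix A: Proofs of Corollaries 1 and 2

*Proof of Corollary 1.* Regard $\mathsf A$ as the $K$-system with ambient space $\mathbb F_p^L$ and subspaces spanned by the columns. With $R=d/L$, the stated condition is $R\,t_{\mathsf A}(V)\le\dim V$ for all $V$.

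Suppose that it holds. Let $N$ be the one-dimensional $(K-L)$-system with all subspaces nonzero. Then $\mathsf A$ is the direct sum of $\widetilde N$ and the systems $O_k$ with $N_k=0$. So (8) holds with $\xi=R\,\xi(N)$ and $z_k=R(1-\dim N_k)$.

Conversely, let the tuple lie in $\mathscr C$, and consider the spaces $\mathcal U_i$ in (10). All have dimension $\approx nR$. Join $j\notin\mathcal T$ to $k\in\mathcal T$ when $a_{kj}\ne0$. In each connected component, the spaces have a common subspace of dimension $r\approx nR$, and we may take the same $r$ in all components. Hence $\mathsf A^r$ embeds in $\mathbf X^n$. Lemma 2(a) gives the condition. ∎

*Proof of Corollary 2.* Call an integer polynomial in $x_1,\dots,x_m,\exp x_1,\dots,\exp x_m$ an *exponential polynomial*. We use two results of Wilkie [26]; see also [27].

- Every set definable with rational constants in $(\mathbb R,+,\times,<,\exp)$ is a coordinate projection of the zero set of an exponential polynomial.
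- Every nonempty such zero set in $\mathbb R^m$ contains a point at which some $m$ exponential polynomials vanish with nonsingular Jacobian [26, Theorem 5.1].

A nonsingular solution is computable, by Newton's method from a sufficiently close rational point. Hence every definable real number is computable. A finite-letter formula for $\mathscr C$ would define $x^*$, a contradiction. ∎

## Appendix B: Proofs of Lemmas 1–3

### A. Proof of Lemma 1

For independent $X,X'$, put $d[X;X']=H(X-X')-\frac12H(X)-\frac12H(X')$. The entropic polynomial Freiman–Ruzsa theorem [15], [16] states the following. There is a constant $C_p$ such that, for any $X,X'$ in a finite $\mathbb F_p$-vector space, some subspace $\Gamma$ satisfies $d[X;U_\Gamma]\le C_p\,d[X;X']$. We combine it with a standard pigeonhole argument over iterated sums (cf. [18]).

Let $\epsilon=(H(X+B)-H(X)+1)/n$, which tends to zero, and let $J=\lfloor\frac12\log_2(1/\epsilon)\rfloor$. Let $B^{(j)}$ be a sum of $2^j$ independent copies of $B$. By (2), for $j\le J$,
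$$H(X+B^{(j)})-H(X)\le2^j\epsilon n\le\sqrt\epsilon\,n .$$
The entropies $H(B^{(j)})$ are nondecreasing and at most $\dim\mathbb G=O(n)$. So some $j<J$ satisfies
$$d[B^{(j)};-B^{(j)}]=H(B^{(j+1)})-H(B^{(j)})=O(n/J)=o(n).$$
Choose $\Gamma$ with $d[B^{(j)};U_\Gamma]=o(n)$. Then
$$H(B^{(j)}+U_\Gamma)\approx H(B^{(j)})\approx\dim\Gamma,$$
since the first quantity is at least each of the other two. Therefore $H(B\bmod\Gamma)\le H(B^{(j)}\bmod\Gamma)\approx0$. Finally, by (2),
$$\begin{aligned}
H(X+U_\Gamma)&\le H(X+B^{(j)}+U_\Gamma)\\
&\le H(X+B^{(j)})+H(B^{(j)}+U_\Gamma)-H(B^{(j)})\approx H(X).\qquad∎
\end{aligned}$$

### B. Proof of Lemma 2

For (a), the $n$ coordinates of the embedding are morphisms $P\to\mathbf X$. The embedding therefore sends the space counted by $t_P(V)$ into $V^n$.

For (b), we use the characterization of noncommutative rank [20], [21]. Let $\mathcal B$ be a linear space of matrices such that $\dim S-\dim\mathcal BS\le\Delta$ for every subspace $S$ of the domain. Then, for some $\ell$, an $\ell\times\ell$ block matrix with blocks in $\mathcal B$ has a kernel of dimension at most $\ell\Delta$. This holds over finite fields too, since a witness over a finite extension gives one over $\mathbb F_p$ with a larger $\ell$.

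Take $\mathcal B=\operatorname{Hom}(P,\mathbf X^n)$. For $S\subseteq P_0$, let $V$ be the sum of the spaces $f(S)$ over $f\in\operatorname{Hom}(P,\mathbf X)$. Then $\mathcal BS=V^n$ and $\dim S\le t_P(V)$, so the hypothesis holds. The resulting block matrix is the required morphism. ∎

### C. Proof of Lemma 3

We may assume that $m=4$. Otherwise, give each $M^{(i)}$ extra subspaces equal to its ambient space, and project away the extra coordinates at the end. By additivity, we may assume that the $M^{(i)}$ are indecomposable and let $N$ range over indecomposables.

Indecomposable 4-systems are the indecomposable representations of the four subspace quiver $\widetilde D_4$, except for the four simple ones supported at an outer vertex. Write
$$\langle N,M\rangle=\sum_{i=0}^4\dim N_i\dim M_i-\dim M_0\sum_{j=1}^4\dim N_j .$$
We use the following standard facts, which hold over every field [22], [23]. Here $\tau$ is the Auslander–Reiten translation, given by the Coxeter functor.

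1. The indecomposables fall into three classes, in the order *preprojective*, *regular*, *preinjective*. The first class consists of five series $\tau^{-j}P$ and the last of five series $\tau^jI$, with $j\ge0$. In each series, the dimension vectors for even $j$ form an arithmetic progression, and so do those for odd $j$.
2. If $M$ is in an earlier class than $N$, then $\hom(N,M)=0$. If it is in a later class, then $\hom(N,M)=\langle N,M\rangle$. For $j>i$,
$$\hom(\tau^{-j}P,\tau^{-i}P')=0,\qquad\hom(\tau^jI,\tau^iI')=\langle\tau^jI,\tau^iI'\rangle .$$
3. The regular representations form an exact abelian subcategory. Each of its indecomposables is uniserial, and is determined by its simple top $S$ and its length $\ell$ in that category. We write it as $S[\ell]$. Its composition factors are $S,\tau S,\tau^2S,\dots$.
4. The $\tau$-orbits of the simple regular objects index *tubes*, with no nonzero morphisms between different tubes. Three orbits have size two. The infinitely many others have size one, and the dimension vectors in their tubes are multiples of $(2;1,1,1,1)$.

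Choose $J$ larger than the series indices and regular lengths of all the $M^{(i)}$. We go through the indecomposables $N$.

In a preprojective or preinjective series with $j\ge J$, fact 2 makes each $\hom(N,M^{(i)})$ a fixed linear function of the dimension vector of $N$. By fact 1, the vectors in the lemma form two arithmetic progressions.

Call a tube *special* if its orbit has size two or it contains some $M^{(i)}$. There are finitely many special tubes. A morphism from $S[\ell]$ to a regular $M^{(i)}$ has a regular image of length less than $J$. For $\ell\ge J$ it therefore factors through $S[J]$, and $\hom(S[\ell],M^{(i)})$ is constant in $\ell$. For the other $M^{(i)}$, fact 2 applies. Since $\tau^2S\cong S$, each top $S$ in a special tube again gives two arithmetic progressions for $\ell\ge J$.

If $N$ lies in any other tube, facts 2 and 4 show that its vector is a positive multiple of one fixed, explicit integer vector.

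The closed cone is therefore generated by finitely many integer vectors: those with $j<J$ or $\ell<J$ in the series and special tubes, the first terms and common differences of the progressions, and the last vector.

Over a finite field, decompositions, isomorphisms, and composition series can be found by finite search. The translation $\tau$ is computed by linear algebra, and the class of an indecomposable is read from its dimension vector. Hence all these generators are computable. ∎

## Appendix C: Proof of Lemma 5

**From the machine to linear inequalities.** Following Minsky [25], encode the register contents as $u=2^{r_1}3^{r_2}5^{r_3}\cdots$. A step takes a state and an integer $(\sigma,u)$ to $(\sigma',cu)$, where $c$ is a prime, the reciprocal of a prime, or $1$. This rule makes sense for every $u\ge1$. For each $\sigma$, the positive integers split into finitely many arithmetic progressions on which $\sigma'$ and $c$ are constant. The run starts at $(\sigma_0,1)$.

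Let $\lambda=1/c$ if $c\in\{2,\frac12\}$, and $\lambda=1$ otherwise. Let $\chi_\sigma$ be $1$ for marked states and $0$ for the others. Consider nonnegative sequences $f_\sigma(u)$ and $b_\sigma(u)$ such that, for every step $(\sigma,u)\mapsto(\sigma',cu)$,
$$\lambda f_\sigma(u)\le c^3f_{\sigma'}(cu),\qquad c^3b_{\sigma'}(cu)+\chi_\sigma f_\sigma(u)\le b_\sigma(u),\tag{13}$$
and
$$1\le2f_{\sigma_0}(1),\qquad b_{\sigma_0}(1)\le x.\tag{14}$$
Put $\hat f=2u^3f$ and $\hat b=2u^3b$. The first inequalities in (13) and (14) give $\hat f\ge2^{-r_1}$ along the run. Summing the second inequality in (13), written in terms of $\hat b$, along the run gives $\hat b_{\sigma_0}(1)\ge\Omega$. Thus any solution has $x\ge\Omega/2$.

Conversely, let $x\ge\Omega/2$. Set $\hat f=2^{-r_1}$ on configurations visited by the run, and $\hat f=0$ elsewhere. Let $\hat b_\sigma(u)$ be the sum of $\chi\hat f$ along the forward orbit of $(\sigma,u)$, including its first point. An orbit that meets the run follows a tail of it, so $\hat b\le\Omega\le1$. This solves (13) and (14). Each sequence $\mu\in\{f_\sigma,b_\sigma\}$ of this solution satisfies
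$$\sum_uu\,\mu(u)\le\tfrac12\sum_uu^{-2}<1.\tag{15}$$

After clearing denominators and repeating terms, (13) becomes a finite list of conditions
$$\sum_{i=1}^a\mu_i(\rho_ik+\gamma_i)\le\sum_{i=1}^{a'}\mu'_i(\rho'_ik+\gamma'_i)\qquad\text{for all integers }k\ge0.\tag{16}$$
Here $\rho_i,\gamma_i,\rho'_i,\gamma'_i$ are positive integers, and each $\mu_i,\mu'_i$ is one of the sequences $f_\sigma,b_\sigma$.

**From the inequalities to polynomial equations.** For each sequence $\mu$, introduce variables $F_\mu,G_\mu,S_\mu$ and put
$$h_\mu(u)=F_\mu G_\mu^{u-1}S_\mu .$$
The normalized rank of $h_\mu(u)$ will represent $\mu(u)$. For a condition (16), the block diagonal matrix with blocks $h_{\mu_i}(\rho_ik+\gamma_i)$ equals $\mathsf F\mathsf G^k\mathsf S$, where
$$\mathsf F=\operatorname{diag}(F_{\mu_i}G_{\mu_i}^{\gamma_i-1}),\qquad\mathsf G=\operatorname{diag}(G_{\mu_i}^{\rho_i}),\qquad\mathsf S=\operatorname{diag}(S_{\mu_i}).$$
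Define $\mathsf F',\mathsf G',\mathsf S'$ in the same way from the right side of (16).

Introduce matrices of new variables $\mathsf C,\mathsf D,\Pi$, of sizes $a'\times a$, $a\times a'$, and $(a+a')\times(a+a')$. Put
$$\hat{\mathsf F}=\begin{bmatrix}\mathsf F&-\mathsf D\mathsf F'\end{bmatrix},\qquad\hat{\mathsf G}=\begin{bmatrix}\mathsf G&0\\0&\mathsf G'\end{bmatrix},\qquad\hat{\mathsf S}=\begin{bmatrix}\mathsf S\\\mathsf S'\mathsf C\end{bmatrix}.$$
Include in $\mathcal P$ the entries of the equations
$$\Pi\hat{\mathsf S}=\hat{\mathsf S},\qquad\Pi\hat{\mathsf G}\Pi=\hat{\mathsf G}\Pi,\qquad\hat{\mathsf F}\Pi=0.\tag{17}$$
For (14), write $h=h_{f_{\sigma_0}}(1)$ and $h'=h_{b_{\sigma_0}}(1)$. With four more variables, include
$$1=D_1hC_1+D_2hC_2,\qquad z_1h'=h',\qquad z_1^2=z_1.\tag{18}$$

**Every $x\in\mathcal I(\mathcal P)$ is at least $\Omega/2$.** Take an approximate solution with $\operatorname{rank}(\mathsf Z_1)/n\to x$. By a diagonal argument, we may assume that all the limits $\mu(u)=\lim\operatorname{rank}h_\mu(u)/n$ exist.

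By induction on $k$, (17) gives $\hat{\mathsf G}^k\hat{\mathsf S}=\Pi\hat{\mathsf G}^k\hat{\mathsf S}$, and then $\hat{\mathsf F}\hat{\mathsf G}^k\hat{\mathsf S}=0$. For fixed $k$, both identities hold up to errors of rank $o(n)$. The second says that
$$\mathsf F\mathsf G^k\mathsf S=\mathsf D\,\mathsf F'(\mathsf G')^k\mathsf S'\,\mathsf C$$
up to such an error. Comparing ranks gives (16). Similarly, (18) gives (14). Hence $x\ge\Omega/2$.

**Every $x\in[\Omega/2,1]$ lies in $\mathcal I(\mathcal P)$.** Use the solution satisfying (15), and fix $n$. For each $\mu$, choose disjoint sets $\mathcal O_u\subseteq\{1,\dots,n\}$ of sizes $\lfloor n\mu(u)\rfloor$. By (15), $\sum_uu|\mathcal O_u|\le n$. In particular, only $O(\sqrt n)$ of these sets are nonempty.

Let $G_\mu$ have one nilpotent Jordan chain of length $u$ for each index in $\mathcal O_u$. Let $S_\mu$ send the basis vector of that index to the start of its chain. Let $F_\mu$ send the end of the chain back to that basis vector. Each of the three maps vanishes on all remaining basis vectors. Then $h_\mu(u)$ is the coordinate projection onto $\mathcal O_u$.

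Fix a condition (16). The matrices $\mathsf F\mathsf G^k\mathsf S$ are coordinate projections onto sets $\mathcal A_k$. These sets are disjoint for different $k$, since $\rho_i>0$. The primed matrices likewise project onto disjoint sets $\mathcal A'_k$. By (16) and rounding, $|\mathcal A_k|\le|\mathcal A'_k|+a'$.

Discard at most $a'$ indices from each nonempty $\mathcal A_k$, and map the others injectively into $\mathcal A'_k$. Let $\mathsf C$ be the matrix of this partial injection, and let $\mathsf D=\mathsf C^{\mathsf T}$. Let $\Theta$ be the projection onto the discarded indices. Then $\operatorname{rank}\Theta=O(\sqrt n)$, and
$$\mathsf F\mathsf G^k\mathsf S(\mathsf I-\Theta)=\mathsf D\mathsf F'(\mathsf G')^k\mathsf S'\mathsf C\qquad\text{for all }k\ge0 .$$

Let $\hat{\mathsf S}_0$ be $\hat{\mathsf S}$ with $\mathsf S$ replaced by $\mathsf S(\mathsf I-\Theta)$. Let $\Pi$ be a projection onto $\sum_k\operatorname{im}(\hat{\mathsf G}^k\hat{\mathsf S}_0)$. This space is invariant under $\hat{\mathsf G}$, and $\hat{\mathsf F}$ vanishes on it. So the last two equations in (17) hold exactly, and the first holds up to rank $O(\sqrt n)$.

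Finally, $h$ has rank $\lfloor n/2\rfloor$, so the first equation in (18) can be satisfied up to rank one. Let $\mathsf Z_1$ project onto $\lfloor xn\rfloor$ coordinates that include the support of $h'$. This is possible by (14). We obtain an approximate solution with $\operatorname{rank}(\mathsf Z_1)/n\to x$. ∎
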